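# Approximating small vertex separators with arbitrary demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known approximation ratios for minimum-ratio vertex cuts with arbitrary demands grow with the number of terminals, even when the optimal separator is tiny. We show that the ratio can instead be governed by the size of the separator, up to a $\log\log n$ term. Given an $n$-vertex graph with arbitrary vertex capacities and demands, our randomized polynomial-time algorithm finds a separator whose sparsity is within a factor
$$O\big(\log s\cdot(\log s+\log\log n)\big)$$
of that of every separator with at most $s$ vertices, for all $s\ge2$ at once. The ratio is $O(\log^2 s)$ for $s\ge\log n$. For separators of polylogarithmic size it is $O((\log\log n)^2)$, an exponential improvement over the earlier worst-case bounds. The guarantee concerns sparsity only: the separator returned may have more than $s$ vertices.

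The algorithm is a reduction to instances with $(s\log n)^{O(1)}$ terminals. It also applies to edge cuts, where it gives an $O(\log^{3/2}s\,\log\log s)$ approximation to Sparsest Cut with arbitrary demands when the optimal cut has at most $s$ edges and $s\ge\log n$.

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ vertices, with a capacity at each vertex and a demand between each pair of vertices. A set $S\subseteq V$ *separates* a pair if every path between the two vertices meets $S$. The *sparsity* of $S$ is its capacity divided by the total demand that it separates. A set of least sparsity is the worst bottleneck of the network, and finding one is NP-hard.

Feige, Hajiaghayi and Lee [11] proved two guarantees of different kinds for vertex separators. For arbitrary demands they obtained the ratio $O(\log k)$, where $k$ is the number of *terminals*, the vertices with positive demand. For balanced separators they obtained an $O(\sqrt{\log\mathsf{opt}})$ pseudo-approximation, where $\mathsf{opt}$ is the number of vertices in an optimal separator. The second guarantee improves as the bottleneck shrinks, but its proof needs product demands and a balanced cut. We ask whether a guarantee of this kind survives under arbitrary demands. As far as we know, the question has not been considered, for vertex cuts or for edge cuts.

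There are two obstacles. The first is that multicommodity flows cannot certify such a bound. In a constant-degree expander with unit capacities and demands, a single vertex is optimal up to a constant factor, yet the flow-cut gap is $\Omega(\log n)$.

The second obstacle is the number of distance scales. The $O(\sqrt{\log\mathsf{opt}})$ bound comes from covering a fractional solution by a small net, which suffices because a balanced cut involves one scale. Under arbitrary demands, even a fractional one-vertex cut of a path can owe its value equally to $\log n$ scales. Rounding the scales separately then loses a factor that grows with their number.

### 1.1 Some related work

For edge cuts with arbitrary demands, the ratio $O(\log k)$ is due to Linial, London and Rabinovich [14] and to Aumann and Rabani [5]. Arora, Lee and Naor [3] improved it to $O(\sqrt{\log k}\log\log k)$. They also gave a Fréchet form of their embedding [4], the form called for by the vertex rounding of [11]. Chang, Naor and Ren [8] obtained $O(\sqrt{\log n})$ for edge cuts. A recent preprint [15] shows that every constant ratio is NP-hard to achieve, even for uniform demands. None of these ratios improves when the optimal cut has few elements, and exhaustive search over cuts of size $s$ takes time $n^{O(s)}$. Constant ratios are known for graphs of bounded treewidth (see [13]), but that is a restriction on the graph rather than on the solution.

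The closest earlier work is by Anand, Lee, Li and Saranurak [1], who build on the sample sets of Feige and Mahdian [12]. For *uniform* demands they obtain the ratio $O(\log s)$ for edge cuts and $O(\log s+\log\log n)$ for vertex cuts. There, the separated demand is determined by the sizes of the two sides, so a sample of the vertices can stand in for the demands. Our bound is weaker than theirs by a factor of $\log s$ in the uniform vertex case, and it holds for all demands.

We use several standard tools:

- ball growing in random order [6], with the harmonic analysis of [10];
- decomposition into well-linked pieces [9];
- heavy paths [16];
- multiplicative weights [2], used in the round-or-cut manner of [7].

### 1.2 Results and techniques

Suppose that instances with $k$ terminals can be approximated within $\beta(k)$ in polynomial time. Our main result (Theorem 5.2) is a randomized polynomial-time algorithm that competes with every separator of at most $s$ vertices within a factor
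$$O\Big(\log s\cdot\beta\big((s\log n)^{O(1)}\big)+\log(s\log n)\Big).$$
The exponent of the running time does not depend on $s$. Taking $\beta(k)=O(\log k)$ from [11] gives the ratio in the abstract. It is $o(\sqrt{\log n})$ whenever $\log s=o((\log n)^{1/4})$. Section 6 treats edge and hypergraph cuts.

In Section 2 we route the demands with logarithmic congestion and sample the flow paths. This leaves unit demands, each with its own path, and only polylogarithmically many paths per unit of capacity.

The algorithm then maintains vertex lengths $x$, which form a fractional guess at the optimal separator $S^*$. Each round either finds a sparse set or finds vertex prices under which $S^*$ costs much more than $x$ does. In the latter case the lengths are updated, and this can happen only $O(s\log n)$ times. In effect, we may ignore any family of paths whose total length is small.

In Section 3 we use the lengths to cut the graph into a hierarchy of pieces, with one level for each range of path lengths. Section 4 contains the two main arguments.

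- **Pieces that carry little demand.** One vertex determines a chain of nested pieces. The small pieces in this chain have few terminals in total, so they can be handled at all scales together by one call to the $\beta$-approximation. A heavy-path decomposition covers $S^*$ by such chains, using each vertex $O(\log s)$ times. A cut found inside a piece becomes a cut of $G$ only after we pay for the boundary of the piece. We show that this cost can be shared among many local cuts, unless the paths that they separate are negligible.
- **Pieces that carry much demand.** Here a small separator can only cut off a little of the piece, so a local rounding applies. We show that each vertex needs to pay for this rounding at just two levels.

We do not know whether the $\log\log n$ term can be removed, or whether the ratio $O(\sqrt{\log s})$ is attainable.

## 2 From demands to paths

### 2.1 Capacities and demands

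The graph $G$ is connected, the capacities $c_v$ are positive, and the demands $\omega(u,v)\ge0$ are given on unordered pairs of distinct vertices. Write $\mathrm{cap}(S)=\sum_{v\in S}c_v$, and let $\mathrm{dem}(S)$ be the total demand separated by $S$. A pair with a vertex in $S$ counts as separated. The sparsity of $S$ is
$$\varphi(S)=\mathrm{cap}(S)/\mathrm{dem}(S).$$

In [11] a separator is a partition $(A,B,S)$ of $V$ with no edge between $A$ and $B$, and the denominator is $\sum_{u\in A\cup S}\sum_{v\in B\cup S}\omega(u,v)$. That sum is at most $2\,\mathrm{dem}(S)$. Its expectation is at least $\mathrm{dem}(S)/2$ if the components of $G-S$ choose sides at random. So the two problems agree up to a factor of 4.

We use two results from [11].

**Theorem 2.1** ([11], Theorem 4.1 and its proof). *Each of the following can be done in polynomial time.*

1. *On an instance with $k$ terminals, find a set whose sparsity is within $O(\log k)$ of the minimum.*
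2. *Find either a nonempty set $S$ with $\mathrm{dem}(S)\ge\mathrm{cap}(S)$, or a routing of all demands on polynomially many paths in which each vertex $v$ carries flow at most $O(\log n)\,c_v$.*

**Theorem 2.2** ([11], Theorem 3.12). *Given weights $\mu:V\to\mathbb R_+$, one can find in polynomial time a separator $(A,B,S)$ that minimizes*
$$\frac{\mathrm{cap}(S)}{\mu(A\cup S)\,\mu(B\cup S)}$$
*to within $O(\sqrt{\log n})$. The sets $A$ and $B$ may be empty.*

Fix a polynomial-time algorithm with nondecreasing ratio $\beta(k)\ge1$ on instances with at most $k$ terminals. Logarithms are to base 2, and $H_q=\sum_{j\le q}1/j$. We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by exhaustive search. Randomized subroutines are repeated until their failure probability is negligible.

### 2.2 Normalization

Fix $s\ge2$ and a set $S^*$ of at most $s$ vertices with $\mathrm{dem}(S^*)>0$. Put
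$$m=2s,\qquad L=m\lceil\log n\rceil^4,\qquad \beta=\beta(L^{16}).$$
We may assume $s\le n$, so $L=n^{O(1)}$.

We guess $s$, and we guess $\mathrm{cap}(S^*)$ and $\mathrm{dem}(S^*)$ to within a factor of 2. Each of these two sums is within a factor $n^2$ of its largest term, so there are polynomially many guesses. The algorithm tries them all and keeps the sparsest set found. We analyze the correct guess.

Suppose $C/2<\mathrm{cap}(S^*)\le C$. Replace each $c_v$ by $\max\{1,\,s\,c_v/C\}$. Then
$$c_v\ge1\ \text{ for all } v,\qquad m/4\le\mathrm{cap}(S^*)\le m. \tag{1}$$
Apart from the scaling by $s/C$, no capacity has decreased, and $\mathrm{cap}(S^*)$ has grown by a factor of at most 4.

Let $\alpha\ge8$ be a parameter, to be chosen in Section 5. Scale the demands so that
$$\alpha m\le\mathrm{dem}(S^*)\le2\alpha m.$$
Now $\varphi(S^*)\ge1/(8\alpha)$. Hence *any nonempty set $S$ with $\mathrm{dem}(S)\ge\mathrm{cap}(S)$ is a $32\alpha$-approximation to $S^*$ in the original instance.* If Theorem 2.1(2) returns such a set, we are done. So assume that it returns a routing.

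### 2.3 Sampling the flow

For a multiset $\mathcal P$ of paths, let $\mathrm{sep}(S)$ be the number of its members whose two ends are separated by $S$. Put $\ell=\lceil3\log n\rceil$ and $\tau=3\ell$. Call a nonempty set $S$ *good* if $\mathrm{sep}(S)\ge\tau\,\mathrm{cap}(S)$.

**Lemma 2.3.** *In randomized polynomial time one can construct $\mathcal P$ so that the following hold with probability $1-O(n^{-2})$.*

1. *Each vertex $v$ lies on at most $\Delta c_v$ paths, where $\Delta=O(\log^2n)$. Also $|\mathcal P|\le\Delta mn$.*
2. *Every good set $S$ has $\mathrm{dem}(S)\ge\mathrm{cap}(S)$.*
3. *$\mathrm{sep}(S^*)\ge\alpha\tau m/6$.*

*Proof.* Drop every flow path that contains no vertex of capacity at most $m$. By (1), $S^*$ does not meet these paths. The remaining flow has total value $O(mn\log n)$. Split it into polynomially many portions, each on a single path and of value at most $1/\ell$. Independently, put the path of a portion of value $f$ into $\mathcal P$ with probability $\ell f$.

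If $X$ is a sum of independent indicators with mean at most $\nu$, then $\mathbb E\,2^X\le e^\nu\le4^\nu$. Therefore
$$\Pr[X\ge2\nu+t]\le2^{-t}. \tag{2}$$

The expected number of paths through $v$ is $O(\ell\log n)c_v$. Applying (2) with $t=\ell$ gives the first claim of item 1. The second follows because every path contains a vertex of capacity at most $m$.

The mean of $\mathrm{sep}(S)$ is at most $\ell\,\mathrm{dem}(S)$. By (2) and (1), the inequality
$$\mathrm{sep}(S)<2\ell\,\mathrm{dem}(S)+\ell\,\mathrm{cap}(S)$$
fails with probability at most $2^{-\ell|S|}$. The sum of these probabilities over nonempty $S$ is $(1+2^{-\ell})^n-1\le2/n^2$. This proves item 2.

Finally, $\mathrm{sep}(S^*)$ has mean $\ell\,\mathrm{dem}(S^*)\ge\alpha m\ell$. By the Chernoff bound, it is at least half of this with probability at least $1-e^{-\ell}$. □

We assume these three properties from now on. It remains to find a good set.

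## 3 Lengths and pieces

Given nonnegative vertex lengths $y$ on a graph, the length of a path is the sum of the lengths of all its vertices, including both ends. Let $D_y(u,v)$ be the least length of a $u$–$v$ path. In particular $D_y(u,u)=y_u$. The function $D_y$ is symmetric and satisfies the triangle inequality.

### 3.1 Growing balls in random order

The next construction is the vertex form of the partition in [6, 10]. Fix a set $U$ of *centers*, order it uniformly at random, and let $t>0$.

A center $z$ *reaches* $v$ if $D_y(z,v)-y_v\le t$. If some center reaches $v$, let $z(v)$ be the first one in the order. We say that $v$ is *assigned* to $z(v)$ if $D_y(z(v),v)\le t$, and that $v$ is *cut* otherwise.

For each $v$, list the centers by nondecreasing distance from $v$, breaking ties in a fixed way. The *rank* of a cut vertex $v$ is the position of $z(v)$ in this list.

**Lemma 3.1.** *If $v$ is assigned to $z$, then each neighbor of $v$ is either cut or assigned to $z$. Moreover, for every $v$ and $j$,*
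$$\int_0^\infty\Pr[v\text{ is cut with rank }j]\,dt\le y_v/j.$$

*Proof.* The center $z$ reaches every neighbor $w$ of $v$. If $w$ is not cut, it is assigned to a center $z'$ no later than $z$. Then $z'$ reaches $v$, so $z'=z$.

Let $z_j$ be the $j$th center in the list of $v$. If $z_j$ reaches $v$, then so do $z_1,\dots,z_{j-1}$. So $z(v)=z_j$ requires $z_j$ to precede all of them, which has probability $1/j$. For $v$ to be cut, we also need $t\in[D_y(z_j,v)-y_v,\,D_y(z_j,v))$, an interval of length $y_v$. □

When balls contain few centers, only small ranks matter.

**Lemma 3.2.** *Let $(u_j,v_j,\rho_j)$ be a family of triples, and let $U$ be the set of all the $u_j$. Suppose that each ball $\{z:D_y(u_j,z)<\rho_j\}$ misses $v_j$ and contains at most $q$ vertices of $U$. Then one can find, in randomized polynomial time, sets $S_t$ for $t>0$ such that $S_t$ separates $u_j$ from $v_j$ whenever $t<\rho_j/5$, and*
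$$\int_0^\infty\mathrm{cap}(S_t)\,dt\le2(1+H_q)\sum_vc_vy_v.$$
*The set $S_t$ changes at only polynomially many values of $t$.*

*Proof.* Use one random order for all $t$. Let $S_t$ consist of the vertices with $y_v>t$ and the cut vertices of rank at most $q$. It can change only when $t$ equals some $y_v$, $D_y(z,v)$ or $D_y(z,v)-y_v$. By Lemma 3.1, the expectation of the integral is at most $(1+H_q)\sum_vc_vy_v$. We resample the order until the stated bound holds.

Let $t<\rho_j/5$ and $u=u_j$. We first show that
$$\text{a vertex } w\notin S_t \text{ with } D_y(u,w)\le3t \text{ is not cut.} \tag{3}$$
Suppose that $w$ is cut. Since $y_w\le t$, the center $z(w)$ is within distance $2t$ of $w$, and so are all earlier centers in the list of $w$. These centers are within distance $5t<\rho_j$ of $u$. So the rank of $w$ is at most $q$, which contradicts $w\notin S_t$.

Now take any path that starts at $u$ and avoids $S_t$. The vertex $u$ reaches itself and has $y_u\le t$, so by (3) it is assigned to some center $z$. A vertex assigned to $z$ is within distance $2t$ of $u$. The next vertex of the path is therefore within distance $3t$ of $u$. By (3) and Lemma 3.1, it too is assigned to $z$. So the whole path stays within distance $2t$ of $u$, and it cannot contain $v_j$. □

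### 3.2 A hierarchy of pieces

For the rest of this section and for Section 4, fix lengths $x\ge0$ with $\sum_vc_vx_v=m$. Write $x(P)$ for the length of a path $P$. By (1) and Lemma 2.3,
$$x(P)\le m,\qquad\sum_{P\in\mathcal P}x(P)\le\Delta m. \tag{4}$$

Let $r_i=m/L^{4i}$, and let $h\ge0$ be least such that $r_{h+1}\le1/|\mathcal P|$. Then $h=O(\log n)$. For $0\le i\le h$, a path $P\in\mathcal P$ has *level* $i$ if $r_{i+1}<x(P)\le r_i$. Shorter paths have no level.

Let $\mu_i(v)$ be the total length of the paths of level at least $i$ that have $v$ as an end. We will use three facts:

- $\mu_i(V)\le2\Delta m$;
- $\mu_i\ge\mu_j$ pointwise when $i\le j$;
- each end of a path of level $i$ has $\mu_i$-weight greater than $r_{i+1}$.

We also use repeatedly that $L$ exceeds any fixed constant multiple of $\Delta m\log n$. In particular $\Delta(h+1)\le L$.

We construct sets $\emptyset=Z_{-1}\subseteq Z_0\subseteq\dots\subseteq Z_h$. The components of $G-Z_i$ are the *pieces of level $i$*. Pieces of different levels are regarded as distinct, even if they have the same vertices.

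**Lemma 3.3.** *In randomized polynomial time one can find such sets with the following properties, for $0\le i\le h$.*

1. *$\mathrm{cap}(Z_i)\le1/(Lr_i)$.*
2. *Any two vertices of a level-$i$ piece, possibly equal, are joined in $G-Z_{i-1}$ by a path of length at most $L^2r_i$.*
3. *If $K$ is a level-$i$ piece and $\mathrm{cap}(S)\le m$, then $\mu_i(K\setminus\Gamma)\le L^3r_i$ for some $\Gamma$ that is either empty or a component of $G[K]-S$.*

*Proof.* We obtain $Z_i$ from $Z_{i-1}$ in two stages.

In the first stage, run the construction of Section 3.1 on $G-Z_{i-1}$ with lengths $x$. Every vertex is a center, and $t$ is uniform in $(0,L^2r_i/2]$. Delete the cut vertices. By Lemma 3.1 their expected capacity is at most $2mH_n/(L^2r_i)\le1/(8Lr_i)$. We resample until it is at most $1/(4Lr_i)$. The vertices of each remaining component are assigned to a common center, which gives item 2. Further deletions preserve this property.

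In the second stage, apply Theorem 2.2 with weights $\mu_i$ to each current component of positive weight. Name the result $(A',B',S')$ so that $\mu_i(B')\le\mu_i(A')$. If
$$\mathrm{cap}(S')\le\mu_i(B'\cup S')/(L^2r_i), \tag{5}$$
delete $S'$ and continue with the new components. The set $S'$ is nonempty because the component is connected, so this stage ends.

Charge each deletion to the weight of $B'\cup S'$. Whenever a vertex is charged, it is deleted or the weight of its component is at least halved. Positive weights lie between $r_{h+1}=n^{-O(1)}$ and $2\Delta m$, so each vertex is charged $O(\log n)$ times. The second stage therefore deletes capacity at most $O(\Delta m\log n)/(L^2r_i)\le1/(4Lr_i)$. Item 1 follows by induction, since $r_{i-1}\ge2r_i$.

For item 3, we may assume $S\subseteq K$. Let $\Gamma$ be a heaviest component of $G[K]-S$, or empty if there is none. Put $W=\mu_i(K)$ and $w=\mu_i(K\setminus\Gamma)$, and suppose that $w>L^3r_i$.

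We can group the components of $G[K]-S$ into sides $A$ and $B$ so that both $A\cup S$ and $B\cup S$ have weight at least $w/3$. If $\mu_i(\Gamma)\ge w/3$, take $A=\Gamma$. Otherwise every component has weight less than $W/3$. Add components to $B$ until $\mu_i(B\cup S)\ge W/3$; then $\mu_i(B)<2W/3$.

One of $A\cup S$ and $B\cup S$ has weight at least $W/2$, so this separator has ratio at most $6m/(Ww)$. The separator returned for $K$ therefore satisfies
$$\frac{\mathrm{cap}(S')}{\mu_i(B'\cup S')}\le\frac{O(m\sqrt{\log n})}{w}\le\frac1{L^2r_i}.$$
This is (5), so $K$ would have been split further, a contradiction. □

A path of level $i$ that avoids $Z_i$ lies within a single level-$i$ piece, which we call its *home*. A level-$i$ piece $K$ is *small* if $\mu_i(K)\le L^{11}r_i$, and *big* otherwise.

The paths without a home are negligible. Those with no level have total length at most 1. At most $\Delta\,\mathrm{cap}(Z_i)$ paths of level $i$ meet $Z_i$, and each has length at most $r_i$. By Lemma 3.3(1),
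$$\sum_{P\text{ without a home}}x(P)\le1+(h+1)\Delta/L\le2. \tag{6}$$

## 4 Pricing the paths

We now bound $\mathrm{sep}(S)$, for all $S$ of capacity at most $m$, in terms of vertex prices that are cheap for $x$. Small and big homes are treated separately.

### 4.1 Small pieces

For $a\notin Z_i$, let $\mathcal T(a,i)$ be the family of paths whose home is a small piece that contains $a$ and has level at least $i$. All these paths lie in the level-$i$ piece containing $a$.

The paths with a given small home of level $j$ have at most $L^{11}r_j/r_{j+1}=L^{15}$ distinct ends. There are at most $L$ levels, so $\mathcal T(a,i)$ has at most $L^{16}$ distinct ends. We run the following procedure separately for each level $i$.

> **Algorithm LocalCuts$(i)$**
> 1. Let $Y_i=\emptyset$, and let all paths be unmarked.
> 2. For each $a\notin Z_i$, let $K$ be the level-$i$ piece containing $a$. Run the $\beta$-approximation on $G[K]$, with one unit of demand between the ends of each unmarked path in $\mathcal T(a,i)$. Skip $a$ if there is no such path.
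> 3. If some run returns a set $S$ that separates, in $G[K]$, the ends of at least $2\tau\,\mathrm{cap}(S)$ of its paths, then add $S$ to $Y_i$, mark those paths, and return to step 2.

Every repetition marks a new path, so the running time is polynomial. A path is called *marked* if it is marked for at least one $i$.

**The analysis.** The first lemma pays for the boundaries of the pieces.

**Lemma 4.1.** *Either $Y_i\cup Z_i$ is good for some $i$, or the marked paths have total length at most 1.*

*Proof.* LocalCuts$(i)$ marks at least $2\tau\,\mathrm{cap}(Y_i)$ paths, and $Y_i\cup Z_i$ separates the ends of each of them in $G$. So $Y_i\cup Z_i$ is good if $\mathrm{cap}(Y_i)>\mathrm{cap}(Z_i)$.

Otherwise, note that each of these paths meets $Y_i$ and has length at most $r_i$. Their total length is at most $\Delta\,\mathrm{cap}(Z_i)\,r_i\le\Delta/L$. Now sum over $i$. □

**Lemma 4.2.** *If $\mathrm{cap}(S)\le m$, then $S$ separates the ends of at most $2\beta\tau m(1+\log m)$ unmarked paths with small homes.*

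*Proof.* The pieces that meet $S$ form a forest, in which the parent of a piece is the piece of the previous level that contains it. Give $K$ the weight $\mathrm{cap}(S\cap K)\in[1,m]$. Link each piece that has children to a heaviest child. The links divide the forest into chains.

The top of a chain is a root, or has at most half the weight of its parent. So each vertex of $S$ lies in the tops of at most $1+\log m$ chains, and
$$\sum_{\text{tops }K}\mathrm{cap}(S\cap K)\le m(1+\log m). \tag{7}$$

Consider a chain whose top $K$ has level $i$, and choose a vertex $a$ in its bottom piece. Every path whose home is a small piece of this chain belongs to $\mathcal T(a,i)$. If $S$ separates its ends in $G$, then $S\cap K$ separates them in $G[K]$. The last run for $a$ in LocalCuts$(i)$ failed the test in step 3. By the approximation guarantee, $S\cap K$ separates at most $2\beta\tau\,\mathrm{cap}(S\cap K)$ unmarked paths of $\mathcal T(a,i)$.

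If $S$ separates the ends of a path, it meets the home of that path, so the home lies on some chain. Summing over the chains and using (7) finishes the proof. □

### 4.2 Big pieces

Let $P$ be a path of level $i$ with ends $u,v$ and a big home $K$. In this subsection, distances are measured in $G-Z_i$.

For $w\in K$, let $R(w)$ be the least radius for which the ball $\{z:D_x(w,z)\le R(w)\}$ has $\mu_i$-weight at least $2L^3r_i$. Such a radius exists because $K$ is big. Define
$$\rho(P)=\min\big\{D_x(u,v),\ \max\{R(u),R(v)\}\big\}.$$
Note that $\rho(P)\le x(P)\le r_i$.

**Lemma 4.3.** *One can compute prices $\lambda^P:V\to\mathbb R_+$ such that $\sum_w\lambda^P_wx_w\le4\rho(P)$, and $\lambda^P(S)\ge1$ for every $S$ of capacity at most $m$ that separates $u$ from $v$.*

*Proof.* If $\rho(P)=D_x(u,v)$, take the indicator of a shortest $u$–$v$ path in $K$.

Otherwise, choose a random vertex $z$ in the ball of radius $R(u)$ around $u$, with probability proportional to $\mu_i$. Let $Q_u$ be a shortest $u$–$z$ path in $K$. Define $Q_v$ in the same way, and put
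$$\lambda^P_w=2\Pr[w\in Q_u]+2\Pr[w\in Q_v].$$
Then $\sum_w\lambda^P_wx_w\le2R(u)+2R(v)\le4\rho(P)$.

Let $\Gamma$ be given by Lemma 3.3(3). Since $S$ separates $u$ from $v$, one of them, say $u$, is outside $\Gamma$. At least half of the weight of the ball around $u$ lies in $\Gamma$. So $Q_u$ ends in $\Gamma$ with probability at least $1/2$, and in that case it meets $S$. □

It remains to bound the sum of the $\rho(P)$. Call $P$ *essential* if $\rho(P)>x(P)/L$. For such a path, write $\rho=\rho(P)$ and name the ends so that $R(u)\ge\rho$. Then
$$\rho>r_{i+1}/L=r_i/L^5,\qquad D_x(u,v)\ge\rho,\qquad\mu_i\{z:D_x(u,z)<\rho\}<2L^3r_i. \tag{8}$$

Applying Lemma 3.2 to the lengths $x$ would charge each vertex once per level. We avoid this by shortening most vertices to zero. For a vertex $w$ that lies in some big piece, let $\sigma(w)$ be the largest level at which it does. Define
$$y^i_w=\begin{cases}x_w&\text{if }\sigma(w)\in\{i,i+1\},\\0&\text{otherwise.}\end{cases}$$
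Then $\sum_iy^i\le2x$ pointwise. The next lemma shows that the balls in (8) survive this change.

**Lemma 4.4.** *Let $P$ be an essential path of level $i$, with $u$ and $\rho$ as in (8). If $D_x(u,z)\ge\rho$, then $D_{y^i}(u,z)\ge\rho/4$.*

*Proof.* Let $K$ be the home of $P$. For each vertex of $K$ with $\sigma\ge i+2$, take the big piece containing it whose level is least among the levels at least $i+2$. Call these the *inner* pieces. They are pairwise disjoint subsets of $K$. Since $K$ is big, $y^i$ agrees with $x$ on the rest of $K$.

For an inner piece $F$ of level $j$, put $\delta(F)=L^2r_j$. By Lemma 3.3(2), any two vertices of $F$ are joined within $K$ by a path of $x$-length at most $\delta(F)$. By (8), and because $F$ is big,
$$\delta(F)\le r_{i+1}/L^2\le\rho/4,\qquad\delta(F)\le\mu_j(F)/L^9\le\mu_i(F)/L^9.$$

Call $F$ *near* if it contains a vertex $w$ with $D_x(u,w)<3\rho/4$. A near piece lies entirely within the ball in (8). Therefore
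$$\sum_{F\text{ near}}\delta(F)\le2r_i/L^6\le\rho/4. \tag{9}$$

Let $Q$ be any $u$–$z$ path in $K$. Let $w$ be its first vertex with $D_x(u,w)\ge\rho/2$, and let $Q'$ be the part of $Q$ from $u$ to $w$.

Every inner piece that meets $Q'$ is near. This is clear if it contains a vertex preceding $w$. If it contains $w$, then $x_w\le\rho/4$. Hence $w\ne u$, and the predecessor of $w$ shows that $D_x(u,w)<3\rho/4$.

Now follow $Q'$ from $u$. On arriving in an inner piece $F$, move to the last vertex of $Q'$ in $F$ along a path of $x$-length at most $\delta(F)$, and continue along $Q'$. Each inner piece is used at most once. By (9), this gives a $u$–$w$ walk of $x$-length at most $y^i(Q)+\rho/4$. Since $D_x(u,w)\ge\rho/2$, we get $y^i(Q)\ge\rho/4$. □

**Lemma 4.5.** *In randomized polynomial time one can either find a good set or conclude that*
$$\sum_{P\text{ with a big home}}\rho(P)=O(\tau m\log L).$$

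*Proof.* By (4), the inessential paths contribute at most $\Delta m/L\le1$.

Fix a level $i$. Apply Lemma 3.2 to $G-Z_i$ with lengths $y^i$, using the triples $(u,v,\rho(P)/4)$ of the essential paths of level $i$. By Lemma 4.4, each ball in the hypothesis of that lemma is contained in the corresponding ball in (8). So it misses $v$, and it contains at most $q=2L^3r_i/r_{i+1}=2L^7$ centers.

The set $S_t\cup Z_i$ separates the ends of $P$ in $G$ for every $t<\rho(P)/20$. We test the polynomially many sets $S_t\cup Z_i$. If none is good, then
$$\frac1{20}\sum_{\substack{P\text{ essential}\\\text{of level }i}}\rho(P)\le\int_0^{r_i}\mathrm{sep}(S_t\cup Z_i)\,dt\le\tau\int_0^{r_i}\mathrm{cap}(S_t\cup Z_i)\,dt\le\tau\Big(2(1+H_q)\sum_wc_wy^i_w+\frac1L\Big).$$
Sum over $i$, using $\sum_i\sum_wc_wy^i_w\le2m$, $h+1\le L$ and $H_q=O(\log L)$. □

### 4.3 The prices

**Lemma 4.6** (Pricing lemma). *There is an absolute constant $C_1$ with the following property. Given lengths $x\ge0$ with $\sum_vc_vx_v=m$, one can find in randomized polynomial time either a good set, or prices $\lambda:V\to\mathbb R_+$ such that*
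$$\sum_v\lambda_vx_v\le C_1\tau m\log L$$
*and, for every $S$ with $\mathrm{cap}(S)\le m$,*
$$\mathrm{sep}(S)\le\lambda(S)+2\beta\tau m(1+\log m).$$

*Proof.* Build the hierarchy of Lemma 3.3, run LocalCuts at every level, and apply Lemma 4.5. Suppose that no good set is found. Let $\lambda$ be the sum of the indicators of all paths that are marked or have no home, together with the prices $\lambda^P$ of all paths with big homes.

The first inequality follows from (6) and Lemmas 4.1, 4.3 and 4.5.

For the second, consider a path whose ends are separated by $S$. If it is marked or has no home, it contributes at least 1 to $\lambda(S)$ because it meets $S$. If it has a big home, it does so by Lemma 4.3. The remaining paths are counted by Lemma 4.2. □

## 5 Updating the lengths

We now fix the parameter of Section 2.2 and a threshold $\theta$:
$$\alpha=48C_1\log L+12\beta(1+\log m),\qquad\theta=8C_1\tau m\log L.$$
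By Lemma 2.3(3), any prices returned by Lemma 4.6 satisfy
$$\lambda(S^*)\ge\theta,\qquad\sum_v\lambda_vx_v\le\theta/8. \tag{10}$$

> **Algorithm FindSeparator**
> 1. Set $p_v=1$ for all $v$.
> 2. Repeat steps 3–5 for $\lceil3m\ln n\rceil$ rounds.
> 3. Set $x_v=mp_v/(c_v\sum_wp_w)$ and apply Lemma 4.6. If it finds a good set, return that set.
> 4. Otherwise let $b_v$ be $\min\{1,\lambda_v/\theta\}$, rounded up to a multiple of $1/(8m)$.
> 5. Multiply each $p_v$ by $1+b_v/c_v$.

The rounding in step 4 keeps all numbers of polynomial size.

**Lemma 5.1.** *FindSeparator returns a good set.*

*Proof.* Consider a round that reaches step 5. By (10), and since $\sum_vx_v\le m$,
$$\sum_{v\in S^*}b_v\ge1,\qquad\sum_vb_vx_v\le\frac18+\frac18=\frac14.$$
The sum $\sum_vp_v$ is multiplied by $1+\frac1m\sum_vb_vx_v\le1+\frac1{4m}$.

On the other hand, $\ln(1+t)\ge t\ln2$ for $t\in[0,1]$, and $b_v/c_v\le1$. So the potential $\sum_{v\in S^*}c_v\ln p_v$ increases by at least $\ln2$. It starts at 0. After $T$ such rounds, using $\mathrm{cap}(S^*)\le m$,
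$$T\ln2\le\sum_{v\in S^*}c_v\ln p_v\le m\ln\sum_vp_v\le m\ln n+T/4.$$
This forces $T<3m\ln n$, so some round returns a good set. □

By Lemma 2.3(2) and Section 2.2, a good set has sparsity at most $32\alpha\,\varphi(S^*)$ in the original instance. The algorithm stops in polynomial time for every guess, right or wrong. It keeps the best set over all guesses, including all values of $s$. We have proved the following.

**Theorem 5.2.** *Suppose that minimum-ratio vertex cuts on instances with at most $k$ terminals can be approximated in polynomial time within a nondecreasing ratio $\beta(k)$. Then there is a randomized polynomial-time algorithm that, given an $n$-vertex graph with arbitrary vertex capacities and demands, returns a set $S$ with the following property, with high probability. For every $s\ge2$ and every set $S^*$ of at most $s$ vertices,*
$$\varphi(S)\le O\Big(\log s\cdot\beta\big((s\log n)^{O(1)}\big)+\log(s\log n)\Big)\,\varphi(S^*).$$

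Theorem 2.1(1) supplies $\beta(k)=O(\log k)$.

**Corollary 5.3.** *Minimum-ratio vertex cuts with arbitrary capacities and demands can be approximated in randomized polynomial time within*
$$O\big(\log s\cdot(\log s+\log\log n)\big),$$
*where $s\ge2$ is any upper bound on the number of vertices in some optimal separator.*

## 6 Edge cuts and hypergraph cuts

Consider a graph or hypergraph with capacities on its edges and arbitrary demands between its vertices. The sparsity of a bipartition of the vertices is the capacity of the edges that meet both sides, divided by the demand between the sides. Let $N$ be the number of vertices plus the number of edges.

For graphs we can use a better subroutine. Arora, Lee and Naor [3] give a randomized polynomial-time $O(\sqrt{\log k}\log\log k)$ approximation for sparsest edge cut with $k$ demand pairs.

**Theorem 6.1.** *Suppose that some sparsest bipartition cuts at most $s\ge2$ edges, and put $\Lambda=\log(s\log N)$. In randomized polynomial time, sparsest cut with arbitrary capacities and demands can be approximated within $O(\Lambda\log s)$ in hypergraphs, and within*
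$$O\big(\log s\cdot\sqrt\Lambda\,\log\Lambda+\Lambda\big)$$
*in graphs. For $s\ge\log N$, the latter is $O(\log^{3/2}s\,\log\log s)$.*

*Proof.* Form the incidence graph. Each edge becomes a node with the same capacity. Each original vertex receives the total capacity of the edges containing it. Let $S^*$ be the set of nodes of the edges cut by the optimal bipartition.

Given a separator $S$ of the incidence graph, replace each original vertex in $S$ by the nodes of its incident edges. This does not increase the capacity or decrease the separated demand. Delete the resulting edges and assign the components to two sides at random. The expected demand between the sides is at least $\mathrm{dem}(S)/2$. So Theorem 5.2, with $\beta(k)=O(\log k)$, gives the bound for hypergraphs.

For graphs, observe that the guarantee of the $\beta$-approximation is used only in Lemma 4.2, and that Section 5 needs that lemma only for $S=S^*$. The subroutine therefore has to compete only with the sets $S^*\cap K$, which consist of edge nodes.

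Each piece $K$ is a subdivided graph, possibly with some pendant edge nodes that can be ignored, and its terminals are original vertices. So we may use the algorithm of [3] in LocalCuts, on at most $L^{32}$ demand pairs. This gives $\beta=O(\sqrt\Lambda\log\Lambda)$. □
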